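\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bV}{\mathbb V}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Proj}{\mathsf{Proj}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\del}{\operatorname{del}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\epar}{\varepsilon_{\mathsf{parall}}}

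\title{Treewidth Governs the Sample and Model Complexity\\ of Masked Diffusion on Every Latent Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformer-based masked diffusion models (MDMs) learn hidden Markov trees from polynomially many samples. Whether this extends to latent graphs with cycles was left open. We answer the question for every graph. If $J$-valued hidden states are Markov on a graph of treewidth $w$, a transformer-based MDM learns the observed law from $J^{O(w)}$ samples, up to polynomial factors, and every estimator needs $J^{w/\polylog w}$ samples. The lower bound improves to $J^{\Omega(w)}$ on planar graphs and, for polynomially large $J$, on all bounded-degree graphs. For bounded degree we also determine the whole learning curve up to logarithmic factors. The minimax KL error with $n$ samples is governed by the number of vertices that must be deleted to reduce the treewidth to about $\log_J n$, and one transformer architecture attains it without knowing the graph. On $d$-dimensional lattices the optimal per-token error has exact order $(\log n)^{-1/(d-1)}$. These results are unconditional.

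If the hidden law is a product of positive local potentials, polynomially many samples suffice. We show that the same curve then reappears with network size in place of $n$, assuming exponentially secure pseudorandom generators of linear size. For random-order unmasking, the exponential size barrier holds even without latent variables. In particular, there is an image model that an autoregressive sampler generates from two neighboring pixels, but for which a random-order MDM needs size $2^{\Omega(\sqrt L)}$ on $L$ pixels.
\end{abstract}

\tableofcontents

\section{Introduction}

A masked diffusion model (MDM) generates a sequence of $L$ tokens by filling in blanks \citep{austin21,sahoo24}. Its learned component is a \textit{mask predictor}, usually a transformer, which estimates the law of each missing token given the tokens already written. Learning an arbitrary law over a vocabulary of size $V$ takes about $V^L$ samples. An explanation of the success of MDMs must therefore identify structure in the data that the predictor can use.

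\citet{wucai} identified one such structure. When the tokens are emitted by hidden states that are Markov on a tree, or by a mixture of such models, a polynomial-size transformer learns the distribution from polynomially many samples. The dependence graphs of images, molecules and spatial data, however, contain many cycles. The first open direction in their paper is to treat latent graphical models with cycles, and to find the structures whose conditional marginals a transformer can approximate efficiently.

Two classical facts suggest opposite answers. By the Hammersley--Clifford theorem, a positive Markov field on a bounded-degree graph has $O(L)$ parameters, which suggests that cycles are harmless. On the other hand, worst-case inference is believed to take time exponential in the treewidth. Neither fact settles the matter. The first needs exact conditional independence together with positivity. The second concerns algorithms that receive an adversarial model as input. A mask predictor is built for one distribution, needs only moderate accuracy, and is tested only on typical contexts. We therefore ask:
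\begin{center}
\textit{For a given latent graph, how many samples and how large a network does an MDM need,\\ and what error remains when it has less?}
\end{center}

\subsection{Main contributions}

We show that treewidth answers all three parts of this question.

\begin{itemize}
\item \textbf{Sample complexity.} On every graph of treewidth $w$, the sample complexity with $J$ hidden states lies between $J^{w/\polylog w}$ and $\mathrm{poly}(L,V)J^{O(w)}$ (Theorem~\ref{thm:sample}). The exponent is $\Theta(w)$ for planar graphs, and for bounded-degree graphs once $J$ is polynomially large in $L$.

\item \textbf{Learning curve.} Let $\del_G(k)$ be the least number of vertices whose deletion leaves treewidth at most $k$. On bounded-degree graphs the minimax KL error with $n$ samples is
\[
\del_G(\log_J n)\cdot\log J,
\]
up to logarithmic factors in the value and in the argument, and an additive $O(n^{-1/2})$ (Theorem~\ref{thm:curve}). On lattices the bounds match up to constants (Corollary~\ref{cor:lattice}).

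\item \textbf{Network size.} Under a pseudorandomness assumption, the same curve describes the best error at a given network size for hidden fields with positive pairwise potentials (Theorem~\ref{thm:size}). Random-order unmasking faces an exponential size barrier even when the field is fully observed (Theorem~\ref{thm:visible}).
\end{itemize}

The main work is in the lower bounds. The statistical ones rest on large codes in which any two words differ on a connected set of vertices. Every distribution on such a code is Markov. The upper bounds combine an approximation by trees with the guarantee of \citet{wucai}, and so show that their method is nearly optimal far outside the class for which it was designed.

\subsection{Related work}

\paragraph{Statistical theory for MDMs.}
The closest work is \citet{wucai}, whose result we state in Section~\ref{sec:wc}. \citet{sheriff} gives end-to-end guarantees and minimax lower bounds for stationary sequences under conditional mixing. The preprint \citet{pts} studies predictors with a bounded window. We assume neither mixing nor locality of the predictor. The number of parallel rounds \citep{chen25,wen26} is a separate resource, and our lower bounds hold for any number of rounds.

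\paragraph{Learning Markov random fields.}
For fields that factorize, the sample complexity is controlled by edges and cliques \citep{devroye,brustle}. \citet{vandermeulen} give upper bounds for Lipschitz Markov densities through a global graph parameter. \citet{moussouris} showed that a Markov field with zeros need not factorize, and the eight configurations in his example on the four-cycle form a code of the kind we use. \citet{geiger} study this gap algebraically, and \citet{chandgotia} construct Markov fields on $\mathbb Z^2$ that have no shift-invariant finite-range interaction. \citet{alon24} studies a related notion of code, on edge sets. To our knowledge, it was not known that conditional independence alone leaves the sample complexity exponential in treewidth.

\paragraph{Hardness of inference and masked prediction.}
The necessity of small treewidth for worst-case inference and constraint satisfaction was established, under complexity assumptions, by \citet{chandrasekaran}, \citet{kwisthout} and \citet{marx}. We follow Marx in embedding instances into a given graph with bounded congestion. The use of pseudorandomness to separate generation from likelihood evaluation goes back to \citet{kearns}, and the encoding of circuits in Markov fields appears in \citet{bogdanov}. \citet{ghio} and \citet{kim} give evidence from statistical physics and planted problems that diffusion and masking create hard intermediate tasks. Our size bounds apply to every prescribed graph and to a fixed distribution, and they quantify the resulting loss. Other borrowed tools are credited where they are used.

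\subsection{Notation}

Write $[L]=\{1,\dots,L\}$. Logarithms are natural unless a base is shown, and $H(\cdot)$ denotes entropy. The letters $C,c$ denote positive constants that may change between statements. They are universal unless stated otherwise, and $\lesssim,\asymp$ hide such constants. For a vertex set $A$, let $N(A)$ be its set of outside neighbors and $\partial A$ the set of edges leaving it. A vertex set is \textit{connected} if it induces a connected subgraph. Two vertex sets \textit{touch} if they intersect or are joined by an edge.

\section{Preliminaries}

\subsection{Masked diffusion models}
\label{sec:mdm}

\paragraph{Sampling and error.}
Let $\bV$ be a vocabulary of size $V$. A schedule $s=(s_1,\dots,s_T)$ is a list of positive integers with sum $L$. The \textit{random-order sampler} draws a uniformly random ordered partition $S$ of $[L]$ into batches of these sizes and fills the batches in turn. The tokens of a batch are drawn independently from the mask predictor, given the earlier batches. Write $p_{Y\mid S}$ for the law of the output given $S$. As in \citet{wucai}, the error for a target $p^\star$ is
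\begin{equation}\label{eq:error}
\bE_S\,\KL(p^\star\,\|\,p_{Y\mid S}).
\end{equation}
Its value for the exact conditional marginals is the parallelization error $\epar(p^\star;s)$. For the \textit{sequential schedule} $s=(1,\dots,1)$ we have $\epar=0$, and by the chain rule \eqref{eq:error} equals $L$ times the excess masked cross-entropy. Lower bounds on \eqref{eq:error} thus also bound the training objective.

\paragraph{Size.}
A predictor has \textit{size $K$} if a Boolean circuit with at most $K$ gates computes its probabilities, written with at most $K$ bits. A \textit{decoder of size $K$} is more general. It draws an arbitrary random seed $S$. For each seed, a circuit of size $K$ maps the step number and the current masked sequence to the next nonempty batch and its token probabilities. This covers confidence-based, learned and autoregressive orders.

Given the seed, each sequence $x$ has only one possible trajectory. Hence, for $K\ge L$ and bounded $V$, replaying the decoder computes $p_{Y\mid S}(x)$ with $K^{O(1)}$ gates. The transformers of \citet{wucai} can be evaluated in fixed-point arithmetic, changing each sequence probability by a factor $1+O(1/L)$. The resulting size is polynomial in their dimensions, depth, clipping level and logarithmic weight bounds.

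\subsection{Transformer guarantee for trees}
\label{sec:wc}

In a \textit{$Q$-state hidden Markov tree}, hidden states in $[Q]$ form a Markov process along some tree on $[L]$, and each token is emitted independently from the state at its position. Let $\Proj_Q(p^\star)$ be the infimum of $\KL(p^\star\|q)$ over all such laws $q$.

\begin{fact}[\citealp{wucai}, Theorem 2 with one mixture component]\label{fact:wc}
For $n,L,V\ge3$ and $Q\ge1$ there is a transformer class $\Theta_Q$, depending only on $(n,L,V,Q)$, with polylogarithmic depth and at most $LVQ^3\polylog(n,L,V,Q)$ nonzero weights, such that the following holds. For every $p^\star$ and schedule $s$, the empirical risk minimizer (ERM) of the masked cross-entropy on $n$ independent samples satisfies
\[
\bE\,\KL(p^\star\|p_{Y\mid S})\lesssim \epar(p^\star;s)+\big(\max_t s_t\big)\Proj_Q(p^\star)+\frac{L^2VQ^3}{n}\polylog(n,L,V,Q).
\]
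\end{fact}

\section{Problem setup: hidden Markov fields}

\begin{definition}[Hidden Markov fields]
Let $G$ be a graph on $[L]$. A random vector $Z\in[J]^L$ is \textit{Markov on $G$} if $Z_A$ and $Z_{A'}$ are independent given $Z_F$ for every partition $(A,F,A')$ of $[L]$ with no edge between $A$ and $A'$. The class $\cH_J(G)$ consists of the laws
\[
p(x)=\sum_{z\in[J]^L}\mu(z)\prod_{i=1}^L B_i(x_i,z_i),
\]
where $\mu$ is Markov on $G$ and the $B_i$ are arbitrary emission kernels.
\end{definition}

This is the usual global Markov property. When $G$ is a tree, $\cH_J(G)$ is exactly the class of hidden Markov trees on $G$. The minimax risk is
\[
\cR_n(G):=\inf_{\widehat p}\ \sup_{p^\star\in\cH_J(G)}\bE\,\KL(p^\star\|\widehat p\,),
\]
where $\widehat p$ ranges over all estimators based on $n$ samples. They may be randomized, know $G$, and use unlimited computation.

\begin{definition}[Gibbs fields]
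A \textit{Gibbs field} on $G$ is a law $\mu(z)\propto\prod_i\phi_i(z_i)\prod_{ij\in E(G)}\phi_{ij}(z_i,z_j)$ with strictly positive potentials. Adding strictly positive emission kernels gives a \textit{hidden Gibbs field}. These form a subclass of $\cH_J(G)$.
\end{definition}

A tree decomposition of $G$ assigns a bag of vertices to each node of a tree. Every vertex and edge must lie in some bag, and the bags containing any one vertex must form a subtree. The treewidth $\tw(G)$ is the smallest possible maximum bag size, minus one.

\begin{definition}[Deletion profile]
For $k\ge0$, let $\del_G(k):=\min\{|F|:\tw(G-F)\le k\}$.
\end{definition}

\begin{remark}[Why cycles cost samples]
On the $\ell\times\ell$ grid, let $\xi\in\{0,1\}^\ell$ have an arbitrary law and set $Z_{ij}=(\xi_i,\xi_j)$. Two configurations differ on a union of crosses, each made of a row and the column with the same index. Such a union is connected, and Lemma~\ref{lem:markov} shows that $Z$ is therefore Markov. This family has $2^\ell-1$ free parameters, although it uses four states and the grid has no triangles.
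\end{remark}

\section{Main results: the cost of cycles for MDMs}

Throughout this section $G$ is a graph on $[L]$ with treewidth $w\ge1$ and maximum degree $\Delta$, and $n,L\ge3$. In Sections~\ref{sec:sample} and \ref{sec:curve} we assume $V\ge J\ge4$.

\subsection{Sample complexity}
\label{sec:sample}

The first theorem is proved in Section~\ref{sec:pf1}.

\begin{theorem}[Sample complexity on every graph]\label{thm:sample}
\leavevmode
\begin{enumerate}
\item[(i)] For every $p^\star\in\cH_J(G)$ and every schedule $s$, the ERM over $\Theta_Q$ with $Q=J^{w+1}$ satisfies
\[
\bE\,\KL(p^\star\|p_{Y\mid S})\lesssim\epar(p^\star;s)+\frac{L^2VJ^{3(w+1)}}{n}\polylog(n,L,V,Q).
\]
\item[(ii)] Let $\alpha$ be any of the following exponents that applies:
\begin{equation}\label{eq:alpha}
\alpha=\begin{cases}
w/\big(C\log^C(w+2)\big)&\text{for every }G,\\
w/C&\text{if $G$ is planar},\\
w/(8\Delta)&\text{if }J\ge(4\Delta L)^{4\Delta}.
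\end{cases}
\end{equation}
If $n\le J^{\alpha}/8$, then every estimator has $\bE\,\TV(p^\star,\widehat p\,)\ge1/4$ for some $p^\star\in\cH_J(G)$. This holds even if the hidden states are observed.
\end{enumerate}
\end{theorem}

Thus no family of graphs does substantially better than its treewidth suggests. For fixed $J$ and $V$, a family of planar graphs has polynomial sample complexity if and only if $w=O(\log L)$. For arbitrary graphs, $w=O(\log L)$ is sufficient and $w\le\log L\cdot(\log\log L)^{O(1)}$ is necessary.

\begin{remark}[The role of zeros]
The hard fields have zeros and do not factorize. This is necessary, because Gibbs fields can be learned in total variation from polynomially many samples \citep{brustle}. Positivity does not help, however, if conditional independence is only approximate. Mix a hard field with the uniform law, giving the latter weight $\eta$. The result is strictly positive. Both components are Markov, so its conditional mutual information across any separator is at most the binary entropy of $\eta$. The lower bound still holds with $1/4-\eta$ in place of $1/4$, for every $\eta>0$.
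\end{remark}

\subsection{The learning curve}
\label{sec:curve}

When $w$ is large, the relevant question is how the error decays before $n$ reaches $J^{w}$. The next two results are proved in Section~\ref{sec:pf2}.

\begin{theorem}[Minimax learning curve]\label{thm:curve}
There is a universal constant $C$ such that, for $n\ge(LV)^C$ and $\kappa:=\log n/\log J$,
\[
\frac{\del_G\big(C\kappa\log^C\kappa\big)}{C\log^CL}\,\log J\ \le\ \cR_n(G)\ \le\ C\Delta\,\del_G(\kappa/C)\,\log J+\frac{C}{\sqrt n}.
\]
The upper bound is attained by the ERM over $\Theta_Q$ with $Q=\lfloor n^{1/10}\rfloor$ and the sequential schedule.
\end{theorem}

\begin{corollary}[Lattices]\label{cor:lattice}
Let $G$ be the lattice $[\ell]^d$ with $d\ge2$ and $L=\ell^d$. With constants depending only on $d$, for $(LV)^C\le n\le J^{c\ell^{d-1}}$,
\[
\frac{\cR_n(G)}{L}\asymp\Big(\frac{\log J}{\log n}\Big)^{1/(d-1)}\log J .
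\]
\end{corollary}

We note two implications.
\begin{itemize}
\item \textbf{One architecture serves all bounded-degree graphs.} The transformer in Theorem~\ref{thm:curve} depends only on $(n,L,V)$. It does not know $G$, $w$ or $J$, whereas the estimators in the lower bound know all three.
\item \textbf{Conditional independence does not yield a power law.} On a tree the error decays like $1/n$. On a two-dimensional latent grid it decays like $1/\log n$, and on a three-dimensional one like $1/\sqrt{\log n}$, until $n$ is exponential in the treewidth. A guarantee of faster decay must use more than the graph.
\end{itemize}

\subsection{Network size}

Gibbs fields have few parameters, so one might hope that they have small mask predictors. Ruling this out requires a complexity assumption: if $\mathsf{NP}$ had polynomial-size circuits, approximate counting \citep{stockmeyer} would supply such predictors.

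\begin{assumption}\label{ass:prg}
There is $\gamma\in(0,1)$ such that for every $m\ge1/\gamma$, some map $g_m:\{0,1\}^m\to\{0,1\}^{2m}$ is computed by at most $m/\gamma$ NAND gates and has the following property. No circuit of size $2^{\gamma m}$ distinguishes its output on a uniform input from a uniform string with advantage above $2^{-\gamma m}$.
\end{assumption}

Local generators in the style of \citet{goldreich} are the usual candidates, and \citet{applebaum} obtains exponentially secure local generators from exponentially hard regular local one-way functions. In the next two theorems, constants may depend on $\gamma$ and $L$ is larger than a constant. The proofs are in Appendix~\ref{app:size}.

\begin{theorem}[Error at a given size]\label{thm:size}
Under Assumption~\ref{ass:prg}, let $K\ge L$ and $\kappa:=\log K$. There is a hidden Gibbs field $p^\star$ on $G$, with $J=V=16$, such that every decoder of size $K$ satisfies
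\[
\bE_S\,\KL(p^\star\|p_{Y\mid S})\ge\frac{\del_G\big(C\kappa\log^C\kappa\big)}{C\log^CL}.
\]
The error is also at least $1$ if $w>C\kappa\log^C\kappa$. On $[\ell]^d$ with $d\ge2$, the bound can be replaced by $c_dL\kappa^{-1/(d-1)}$ whenever $\kappa\le c_d\ell^{d-1}$.
\end{theorem}

For $K\ge L^C$, Theorem~\ref{thm:curve} with $n=K$ provides a transformer with at most $K$ nonzero weights and error $O(\Delta\del_G(\kappa/C)+1)$. So the size curve for Gibbs fields has the same form as the sample curve for Markov fields.

Theorem~\ref{thm:size} uses hidden variables and applies to every unmasking order. A random order creates hidden variables on its own.

\begin{theorem}[Fully observed fields]\label{thm:visible}
Under Assumption~\ref{ass:prg}, in each case below there is a fully observed Gibbs field $p^\star$ on $G$ such that the random-order sampler has
\[
\bE_S\,\TV(p^\star,p_{Y\mid S})\ge0.9
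\]
for every schedule and every mask predictor of size $K$.
\begin{enumerate}
\item[(i)] $G$ is arbitrary, $V=16$, and $L\le K\le\exp\big(w/(C\log^C(w+2))\big)$.
\item[(ii)] $G$ is the square grid, $V=4$, and $L\le K\le 2^{c\sqrt L}$. Moreover, $p^\star$ is generated exactly in raster order by drawing each pixel from a table indexed by its upper and left neighbors.
\end{enumerate}
\end{theorem}

The exponent in (ii) is tight, since Theorem~\ref{thm:sample}(i) gives a transformer with $2^{O(\sqrt L)}$ weights. An autoregressive model of the same data has $O(L)$ parameters.

\section{Analysis}

Theorems~\ref{thm:sample} and \ref{thm:curve} follow from four propositions.

\begin{itemize}
\item \textit{Approximation by trees.} Deleting vertices costs only their boundary entropy, however strong the interactions are. The proof is in Appendix~\ref{app:approx}.

\begin{proposition}\label{prop:approx}
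Let $p^\star\in\cH_J(G)$. Then $\Proj_Q(p^\star)=0$ for $Q\ge J^{w+1}$. For every integer $k\ge1$ and $Q\ge J^{4k+3}$,
\[
\Proj_Q(p^\star)\le21\Delta\,\del_G(k)\log J.
\]
\end{proposition}

\item \textit{From codes to lower bounds.} Call $\cC\subseteq[J]^{V(G)}$ a \textit{connected code} on $G$ if $\{i:z_i\ne z'_i\}$ is connected for all distinct $z,z'\in\cC$. The next two propositions are proved in Appendix~\ref{app:codes}.

\begin{proposition}\label{prop:risk}
Let $V\ge J$.
\begin{enumerate}
\item[(a)] If $G$ has a connected code of size at least $8n$, then every estimator has expected total variation error at least $1/4$ on some fully observed Markov field on $G$.
\item[(b)] If vertex-disjoint subgraphs $G_1,\dots,G_r$ have connected codes with $|\cC_j|\ge(2n)^4$, then $\cR_n(G)\ge\frac14\sum_j\log|\cC_j|$.
\end{enumerate}
\end{proposition}

\item \textit{Existence of large codes.}

\begin{proposition}\label{prop:codes}
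For $J\ge4$ and each applicable $\alpha$ in \eqref{eq:alpha}, the graph $G$ has a connected code of size at least $J^\alpha$. The lattice $[\ell]^d$ has one of size at least $J^{\ell^{d-1}/C_d}$.
\end{proposition}

\item \textit{Packing.} A large deletion number forces disjoint subgraphs of large total treewidth. The proof is in Appendix~\ref{app:packing}.

\begin{proposition}\label{prop:pack}
For every $k\ge1$ there are vertex-disjoint subgraphs $G_j$ of $G$, each of treewidth greater than $k$, with $\sum_j\tw(G_j)\ge\del_G(k)/(2\log_2(2L))$.
\end{proposition}
\end{itemize}

\subsection{Proof of Theorem \ref{thm:sample}}
\label{sec:pf1}

Part (i) is Fact~\ref{fact:wc} with $\Proj_Q(p^\star)=0$, which holds by Proposition~\ref{prop:approx}. Part (ii) follows from Propositions~\ref{prop:codes} and \ref{prop:risk}(a).\qed

\subsection{Proofs of Theorem \ref{thm:curve} and Corollary \ref{cor:lattice}}
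\label{sec:pf2}

\paragraph{Upper bound.}
Take $C\ge70$. Since $n\ge(LV)^C\ge J^C$, the integer $k=\lfloor\kappa/C\rfloor$ is at least one. Also $J^{4k+3}\le J^{7k}\le n^{1/10}$, so Proposition~\ref{prop:approx} applies with $Q=\lfloor n^{1/10}\rfloor$. In Fact~\ref{fact:wc} with the sequential schedule, the first term vanishes. The last is at most $n^{2/70+3/10-1}\polylog n\lesssim n^{-1/2}$. This gives the upper bound.

\paragraph{Lower bound.}
Let $C_0$ be the constant in the first line of \eqref{eq:alpha}. Apply Proposition~\ref{prop:pack} with $k=C\kappa\log^C\kappa$, and put $w_j=\tw(G_j)$. Proposition~\ref{prop:codes} gives connected codes with
\[
\log|\cC_j|\ge\frac{w_j\log J}{C_0\log^{C_0}(w_j+2)}.
\]
For large $C$, the inequality $w_j>k$ makes the right side at least $8\kappa\log J\ge4\log(2n)$. Apply Proposition~\ref{prop:risk}(b), use $w_j<L$, and sum over $j$.

\paragraph{Lattices.}
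For $k\ge1$, let $a=\lfloor k^{1/(d-1)}\rfloor$ and delete the vertices that have a coordinate divisible by $a+1$. The remaining boxes have sides at most $a$. In lexicographic order, adjacent vertices of a box are at most $a^{d-1}$ positions apart, so its treewidth is at most $k$. Hence $\del_G(k)\le dLk^{-1/(d-1)}$. The upper bound follows from Theorem~\ref{thm:curve}, whose additive term is of lower order in the stated range.

For the lower bound take $a=\lceil(8C_d\kappa)^{1/(d-1)}\rceil$, which is at most $\ell$ when $c$ is small. There are at least $L/(2a)^d$ disjoint cubes of side $a$, each with a connected code of size at least $n^8$. Proposition~\ref{prop:risk}(b) gives $\cR_n(G)\ge 2L\kappa\log J/(2a)^d$, which has the claimed order.\qed

\section{Discussion}

Without further assumptions, a latent graph helps an MDM essentially only to the extent that it is close to having small treewidth. This is a statistical limit if only conditional independence is assumed, and a computational one if the field also factorizes. Efficient guarantees on grids must therefore restrict the interactions, for example through correlation decay, or use a sampler that keeps hidden states in memory.

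Three gaps remain. First, the exponent for general graphs loses a polylogarithmic factor. We do not know whether every graph has a connected code of size $2^{\Omega(w)}$ over a fixed alphabet. Second, the upper bound in Theorem~\ref{thm:curve} depends on the maximum degree and, like Fact~\ref{fact:wc}, assumes exact empirical risk minimization. Third, Theorems~\ref{thm:size} and \ref{thm:visible} concern the error given the seed, which is what the masked loss controls. They do not exclude a predictor with a large loss whose output becomes accurate after averaging over seeds. The lower bounds in Theorems~\ref{thm:sample} and \ref{thm:curve} have no such restriction.

\appendix

\section{Proof of Proposition \ref{prop:approx}}
\label{app:approx}

\paragraph{Exact representation.}
This is the junction-tree construction \citep{lauritzen}, and it does not need positivity. A graph of treewidth $w$ has a chordal supergraph $G'$ and a vertex ordering in which the set $P_i$ of earlier neighbors of each $i$ is a clique of size at most $w$.

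The set $P_i$ separates $i$ from the other earlier vertices. Otherwise, take a shortest path in $G'-P_i$ from $i$ to an earlier vertex. Its second vertex is later than $i$, so its latest vertex $j$ is interior. Both path neighbors of $j$ lie in the clique $P_j$, so the path can be shortened, a contradiction.

By the Markov property, the law of $Z_i$ given all earlier states depends only on $Z_{P_i}$. Let $\pa(i)$ be the latest vertex of $P_i$, or the first vertex if $P_i$ is empty. Then $P_i\subseteq P_{\pa(i)}\cup\{\pa(i)\}$. The states $(Z_i,Z_{P_i})$ therefore form a Markov process on the tree defined by $\pa$, and they take at most $J^{w+1}$ values. The tree depends only on $G$.

\paragraph{Pieces with small boundaries.}
Let $\tw(G-F)\le k$ with $|F|=\del_G(k)$. We cut $G-F$ as in a protrusion decomposition \citep{flms}. Take a rooted tree decomposition of $G-F$ with bags of size at most $k+1$ and at most two children per node. Assign each edge between $F$ and $G-F$ to one bag containing its endpoint in $G-F$. There are at most $\Delta|F|$ such edges.

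Work upward from the leaves. The load of a node is the number of edges assigned to it plus the loads of its unmarked children. Mark the node if its load exceeds $k$. This marks at most $\Delta|F|/(k+1)$ nodes. Then also mark all lowest common ancestors of marked nodes, for a total of $t\le2\Delta|F|/(k+1)$. The unmarked nodes form at most $2t+1$ subtrees. Each has at most $k$ assigned edges and is adjacent to at most two marked nodes.

Let $F'$ be the union of $F$ and the marked bags, so $|F'|\le3\Delta|F|$. Let $\Lambda_j$ consist of the vertices outside $F'$ in the bags of the $j$th subtree. These sets partition $[L]\setminus F'$. A neighbor of $\Lambda_j$ either lies in one of the two adjacent marked bags or is the endpoint in $F$ of an assigned edge. Thus
\[
|N(\Lambda_j)|\le3k+2,\qquad\sum_j|N(\Lambda_j)|\le18\Delta|F|.
\]
For $t\ge1$ the second bound uses $2t+1\le3t$. For $t=0$ there is one piece, and its neighbors lie in $F$.

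\paragraph{The approximating law.}
Let $\mu$ be the hidden law. Define $\mu'$ by making $Z_{F'}$ uniform and making the blocks $Z_{\Lambda_j}$ independent of it and of each other, with their true marginals. The chain rule and the Markov property give
\[
H(Z)\ge\sum_jH(Z_{\Lambda_j}\mid Z_{[L]\setminus\Lambda_j})=\sum_jH(Z_{\Lambda_j}\mid Z_{N(\Lambda_j)})\ge\sum_j\big(H(Z_{\Lambda_j})-|N(\Lambda_j)|\log J\big).
\]
Consequently
\[
\KL(\mu\|\mu')=|F'|\log J+\sum_jH(Z_{\Lambda_j})-H(Z)\le21\Delta|F|\log J.
\]
Apply the true emission kernels to $\mu'$ and call the result $q$. By data processing, $\KL(p^\star\|q)$ obeys the same bound.

Given $Z_{N(\Lambda_j)}$, the block $Z_{\Lambda_j}$ is Markov on $G[\Lambda_j]$, which has treewidth at most $k$. By the exact representation, the law of $X_{\Lambda_j}$ is a mixture of at most $J^{3k+2}$ hidden Markov trees with $J^{k+1}$ states on a common tree. Copying the mixture label into every state gives one hidden Markov tree with $J^{4k+3}$ states. Finally, join these trees and the vertices of $F'$ using transitions that ignore the parent state. This represents $q$.\qed

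\section{Embedding and packing in graphs}

\subsection{Embeddings with congestion two}

A \textit{model} of a graph $\Gamma$ in $G$ is a family of nonempty connected sets $T_a\subseteq V(G)$, $a\in V(\Gamma)$, with two properties. Each vertex of $G$ lies in at most two of the sets, and $T_a$ touches $T_{a'}$ whenever $aa'$ is an edge. A model of $\Gamma$ yields a model of each minor of $\Gamma$, by taking unions. A model in a minor of $G$ lifts to $G$.

Let $\capa(G)$ be the largest $m$ such that every graph $\Gamma$ with $|V(\Gamma)|+|E(\Gamma)|\le m$ has a model in $G$.

\begin{lemma}\label{lem:cap}
The quantity $\capa(G)+1$ is at least $w/(C\log^C(w+2))$ for every $G$, at least $w/C$ for planar $G$, and at least $\ell^{d-1}/C_d$ for $G=[\ell]^d$.
\end{lemma}

The lemma combines the following known results. The use of (F1) with (F2) follows \citet{hatzel}. Here $c_1$ is a universal constant.
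\begin{enumerate}
\item[(F1)] \citep[strong path-of-sets systems]{cc} Suppose $h,r\ge3$ and $w/\log^{c_1}w>c_1hr^{c_1}$. Then $G$ contains disjoint sets $D_1,\dots,D_r$, disjoint paths $P_1,\dots,P_h$ and vertices $v_{ij}\in P_i\cap D_j$ with the following property. For each $j$, any two disjoint subsets of $\{v_{1j},\dots,v_{hj}\}$ of equal size are joined by that many disjoint paths in $G[D_j]$. (The paths $P_i$ are obtained by concatenating the linkages of the system.)
\item[(F2)] \citep{krv} Let $h$ be even. In each round one player names a bisection of $[h]$, and an opponent returns a perfect matching across it. The first player has a strategy that, after $O(\log^2h)$ rounds and with positive probability, makes the union of the matchings a multigraph with edge expansion at least $1/c_1$.
\item[(F3)] \citep{cn} An $h$-vertex graph with edge expansion at least $\beta\in(0,1)$ and maximum degree at most $r$ contains as a minor every graph with at most $\frac{h}{c_1\log h}(\beta/r)^{c_1}$ vertices and edges.
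\item[(F4)] \citep{acg} Every permutation of the lattice $[a]^{d-1}$ can be carried out in $2da$ rounds, each consisting of disjoint swaps along edges.
\item[(F5)] \citep{rst} A planar graph of treewidth $w$ has a square grid minor of side $\Omega(w)$.
\end{enumerate}

\paragraph{Proof of Lemma \ref{lem:cap}.}
By enlarging the constants we may assume that $w$, or $\ell$, is large.

\textit{General graphs.} Apply (F1) with $r=\Theta(\log^2w)$ and an even $h\asymp w/\log^{C'}w$, for a large constant $C'$. Play the game in (F2) on the indices of the paths $P_i$. In round $j$, answer with the matching given by disjoint paths in $G[D_j]$ between the two halves. Attach each of these connecting paths to one of the two paths $P_i$ that it matches.

Every vertex lies on at most one $P_i$ and at most one connecting path, so this is a model of the union of the matchings. The underlying simple graph has degree at most $r$ and edge expansion at least $1/(c_1r)$. Now (F3) gives the claim.

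\textit{Lattices.} Let $a=\lfloor\ell/(3d)\rfloor$, so the lattice contains $[a]^{d-1}\times[2da+2]$. Start one wire at each vertex of the bottom level. Perform one round of swaps from (F4) on each intermediate level, and then move all wires up. This routes any permutation from the bottom level to the top level, with at most two wires through each vertex.

Let $|V(\Gamma)|+|E(\Gamma)|\le a^{d-1}/2$. Give each vertex of $\Gamma$ one wire of its own and one for each incident edge. Along a Hamiltonian path of the bottom level, make the wires of each vertex consecutive. Along a Hamiltonian path of the top level, make the two wires of each edge consecutive. The unions of the wires of each vertex form a model of $\Gamma$.

\textit{Planar graphs.} Combine the case $d=2$ with (F5).\qed

\subsection{Proof of Proposition \ref{prop:pack}}
\label{app:packing}

We use a weighted form of the separator recursion of \citet{fst}. For $A\subseteq[L]$, let $\pi(A)$ be the largest value of $\sum_j\tw(G_j)$ over disjoint subgraphs of $G[A]$ with treewidth greater than $k$. The function $\pi$ is superadditive on disjoint sets, and $\pi(A)\le|A|$. It suffices to prove, by induction on $\pi(A)$, that
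\[
\del_{G[A]}(k)\le2\pi(A)\log_2(2\pi(A)),
\]
where the right side is zero when $\pi(A)=0$. In that case $\tw(G[A])\le k$, as required.

Otherwise $1\le\tw(G[A])\le\pi(A)$. Take an optimal tree decomposition of $G[A]$. Some bag $F$ leaves only components $A'$ of $G[A]-F$ with $\pi(A')\le\pi(A)/2$. If not, direct each node toward the branch containing a heavier component. Two adjacent nodes then point at each other. Their heavy components are disjoint, which contradicts superadditivity.

Delete $F$, which has at most $2\pi(A)$ vertices, and apply the induction hypothesis to the components. The total is at most $2\pi(A)+2\pi(A)\log_2\pi(A)$, as claimed.\qed

\section{Connected codes and statistical lower bounds}
\label{app:codes}

\subsection{Proof of Proposition \ref{prop:risk}}

\begin{lemma}\label{lem:markov}
Every distribution supported on a connected code is Markov on $G$.
\end{lemma}

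\paragraph{Proof of Lemma \ref{lem:markov}.}
Fix a partition $(A,F,A')$ with no edge between $A$ and $A'$, and consider the words with a given restriction to $F$. By connectivity, any two of them agree on $A$ or agree on $A'$.

Suppose two of them differ on $A$, so they agree on $A'$. Any third word differs on $A$ from one of the two, and hence agrees with both on $A'$. So, given $Z_F$, one of $Z_A$ and $Z_{A'}$ is constant. In particular they are conditionally independent.\qed

\medskip
In both parts of the proposition we identify $[J]$ with a subset of $\bV$ and take $X=Z$.

\paragraph{Part (a).}
Draw $\xi_1,\dots,\xi_{2n}$ independently and uniformly from the code $\cC$, and let $p^\star$ be the law of $\xi_I$ for a uniform index $I$. This law is Markov by Lemma~\ref{lem:markov}. Generate the training data by drawing $n$ indices.

Let $E$ be the set of words whose indices were not drawn, so $p^\star(E)\ge1/2$. Given the drawn indices and the data, these words are still uniform and independent of $\widehat p$. Hence $\bE\,\widehat p(E)\le2n/|\cC|\le1/4$. The total variation error is therefore at least $1/4$ on average over $p^\star$.

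\paragraph{Part (b).}
Make the same construction independently on each $G_j$, with independent indices, and fix the states of all remaining vertices. The product law $p^\star$ is Markov on $G$, because a separating partition of $G$ restricts to one of each $G_j$. Its entropy is at most $r\log(2n)$.

Let $X$ be a fresh sample. Condition on the training data, the estimator's randomness, and the indices of all $n+1$ samples. The blocks of $X$ whose indices are new are then independent and uniform on their codes. Each index is new with probability at least $1/2$. Since cross-entropy is at least entropy,
\[
\bE\,\KL(p^\star\|\widehat p\,)=\bE[-\log\widehat p(X)]-\bE\, H(p^\star)\ge\sum_{j=1}^r\Big(\tfrac12\log|\cC_j|-\log(2n)\Big)\ge\tfrac14\sum_{j=1}^r\log|\cC_j|.
\]
The minimax risk is at least this average.\qed

\subsection{Proof of Proposition \ref{prop:codes}}

\paragraph{Step 1: a binary code on a sparse graph.}
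By \citet{gallager}, there is $\beta>0$ such that, for every large multiple $N$ of $6$, some binary linear code of length $N$ has minimum distance at least $\beta N$ and is defined by $N/2$ parity checks on six positions each. Its dimension is at least $N/2$.

Form a graph $\Gamma$ on $[N]$ by joining positions that share a check. Add $\lceil2N/\beta^2\rceil$ pairs so that any two disjoint sets of size at least $\beta N$ are joined by an edge. Random pairs fail to do this with probability at most $3^Ne^{-2N}<1$, so such a choice exists.

Each check meets at most one component of the support of a codeword. Every component is therefore itself the support of a codeword, and has at least $\beta N$ vertices. Two components would be joined by an edge, so the support of every nonzero codeword is connected. Moreover, any two nonzero supports touch, since otherwise the sum of the two words would have disconnected support.

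Thus for every $m\ge1$ we have such a code of dimension at least $m$ on a graph with at most $C_1m$ vertices and edges in total.

\paragraph{Step 2: transfer to $G$.}
Let $m=\lfloor\capa(G)/C_1\rfloor$. If $m\ge1$, take a model $(T_a)$ of $\Gamma$ in $G$. Put $b=\lfloor\frac12\log_2J\rfloor\ge\frac14\log_2J$. A $b$-tuple of codewords gives each $a\in V(\Gamma)$ a label of $b$ bits. Let each vertex of $G$ store the labels of the sets $T_a$ that contain it. This needs at most $2^{2b}\le J$ states.

For two distinct tuples, the set $D$ of differing labels is a union of nonzero supports, so it is connected in $\Gamma$. The configurations on $G$ differ exactly on $\bigcup_{a\in D}T_a$, which is connected. We obtain a connected code of size at least $J^{m/4}$.

Varying the state of a single vertex always gives a connected code of size $J$. The larger of the two codes has size at least $J^{(\capa(G)+1)/C}$. Lemma~\ref{lem:cap} now gives the first two exponents in \eqref{eq:alpha} and the bound for lattices.

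\paragraph{Step 3: the linear exponent for bounded degree.}
To avoid the loss in Lemma~\ref{lem:cap}, we build a random code in the style of \citet{tanner} directly on $G$. The numbers of unknowns and equations are balanced exactly, except on a well-linked set.

Pass to a component of treewidth $w$, so that $G$ is connected. By \citet{reed}, there is a set $U$ with $|U|\ge w$ such that any two subsets of $U$ of equal size are joined by that many disjoint paths. In particular,
\begin{equation}\label{eq:linked}
|A\cap U|\le|U|/2\quad\Longrightarrow\quad|\partial A|\ge|A\cap U|.
\end{equation}
Let $b=\lfloor\log_2J/(4\Delta)\rfloor$. The assumption $J\ge(4\Delta L)^{4\Delta}$ gives $2^b\ge4|E(G)|$ and $b\ge\log_2J/(8\Delta)$.

Put $4b$ binary unknowns on each edge. At vertex $i$, impose
\[
2b\deg(i)-b\,\mathbf 1\{i\in U\}
\]
independent, uniformly random, homogeneous linear equations on the unknowns of the incident edges. There are $b|U|$ more unknowns than equations, so there are at least $2^{b|U|}\ge J^{w/(8\Delta)}$ solutions.

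Define the support of an assignment as the set of vertices incident to a nonzero edge. Fix a nonempty $A$ with $|A\cap U|\le|U|/2$, and let $e(A)$ be the number of edges inside $A$. At most $2^{4be(A)}$ assignments have support $A$. Each is nonzero at every vertex of $A$, so it is a solution with probability
\[
2^{-2b(2e(A)+|\partial A|)+b|A\cap U|}.
\]
By \eqref{eq:linked}, the expected number of solutions with support $A$ is at most $2^{-b|\partial A|}$.

Since $G$ is connected, $\partial A$ is nonempty and determines $A$ up to complement. Summing over all such $A$ gives at most
\[
\sum_{j\ge1}2|E(G)|^j\,2^{-bj}\le\frac23.
\]
So the equations can be chosen so that the support of every nonzero solution contains more than half of $U$.

The restriction of a solution to one component of its support is again a nonzero solution. Two disjoint sets cannot both contain more than half of $U$, so every nonzero solution has connected support. Let each vertex store the unknowns on its incident edges, which takes at most $4b\Delta\le\log_2J$ bits. Two solutions then differ exactly on the support of their difference. This is the required code.\qed

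\section{Lower bounds on network size}
\label{app:size}

Throughout this appendix, $\eta=L^{-3}$.

\subsection{Circuits as Gibbs fields}

Let $\Gamma_m$ be the wiring graph of the circuit for $g_m$. It has $m$ input nodes, at most $m/\gamma$ gates, and $2m$ output nodes, each of which copies one bit. It has $O(m)$ vertices and edges. For an input $\sigma$, label each input or output node by its bit and each gate by its two arguments. Given a model $(T_a)$ of $\Gamma_m$ in $G$, let $z(\sigma)_i$ list the labels of the sets containing $i$, padded with zeros to four bits.

\begin{lemma}\label{lem:field}
There is a Gibbs field $Z$ on $G$ with $16$ states, coupled with a uniform $\sigma$, such that $\bP[Z\ne z(\sigma)]\le4|V(G)|\eta$.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:field}.}
Process the nodes in topological order. Each bit of the label of $a$ is copied along a rooted spanning tree of $T_a$. For an input node, the root receives a uniform bit. For a bit supplied by a node $a'$, choose a root equal or adjacent to some $i'\in T_{a'}$, and compute the bit from the label of $a'$ stored at $i'$. Padding bits are set to zero.

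Apart from the uniform bits, flip each bit with probability $\eta$ when it is generated. The joint law is a product of factors in $[\eta,1]$, each involving one vertex or two adjacent vertices. If no flip occurs, then $Z=z(\sigma)$.\qed

\subsection{Proof of Theorem \ref{thm:size}}

\paragraph{A bound from disjoint models.}
Suppose vertex-disjoint subgraphs $G_j$ contain models of $\Gamma_{m_j}$, where $m_j\ge C_2\log K$ for a large constant $C_2$. Put $M=\sum_jm_j$. We show that some hidden Gibbs field forces error at least $M/10$.

Use Lemma~\ref{lem:field} independently on each $G_j$, and give the remaining vertices independent uniform states. For each output node choose one vertex of its set, and let that vertex emit the output bit in its slot. All other token bits are zero. Flip every token bit with probability $\eta$, so that the emissions are positive.

Let $g:\{0,1\}^M\to\{0,1\}^{2M}$ be the concatenation of the generators. With probability at least $1-8L\eta$ we have $X=x(g(\sigma))$, where $x(\cdot)$ is an injective map that copies bits and inserts zeros.

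Fix any value of the decoder's seed and write $q=p_{Y\mid S}$. Define
\[
A=\{y\in\{0,1\}^{2M}:q(x(y))\ge2^{-3M/2}\}.
\]
Then $|A|\le2^{3M/2}$. By Section~\ref{sec:mdm}, membership in $A$ is decided by a circuit of size $K^{O(1)}$, which is at most $\min_j2^{\gamma m_j}$. Replace the blocks of $g(\sigma)$ by uniform strings one at a time, hardwiring the other blocks. Assumption~\ref{ass:prg} gives
\[
\bP[g(\sigma)\in A]\le2^{-M/2}+\sum_j2^{-\gamma m_j}\le\frac14,
\]
since there are at most $L\le K$ blocks.

The event $E=\{x(g(\sigma)):g(\sigma)\notin A\}$ therefore has $p^\star(E)\ge1/2$. It contains at most $2^M$ points, so $q(E)\le2^{-M/2}$. Data processing yields
\[
\KL(p^\star\|q)\ge p^\star(E)\log\frac1{q(E)}-\log2\ge\Big(\frac M4-1\Big)\log2\ge\frac M{10}.
\]

\paragraph{Choosing the subgraphs.}
For general $G$, apply Proposition~\ref{prop:pack} with $k=C\kappa\log^C\kappa$. By Lemma~\ref{lem:cap}, a subgraph of treewidth $w_j>k$ contains a model of $\Gamma_{m_j}$ with $m_j\ge w_j/\polylog w_j$. For large $C$, this is at least $C_2\kappa$. Summing over $j$ gives the first bound. If $w>k$, there is at least one subgraph, and then $M/10\ge1$.

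On $[\ell]^d$, use disjoint cubes of side $a\asymp\kappa^{1/(d-1)}$, with the constant large enough that $m_j\ge C_2\kappa$. There are at least $L/(2a)^d$ such cubes, so $M\ge c_dL\kappa^{-1/(d-1)}$.\qed

\subsection{Proof of Theorem \ref{thm:visible}}

The idea is to find a stage of sampling at which most outputs of the generator have been revealed, but little of its internal computation has.

\paragraph{Step 1: a sufficient condition.}
Suppose $X\sim p^\star$ equals $z(\sigma)$ with probability at least $1-4L\eta$, where $\sigma$ is uniform on $\{0,1\}^m$ and $m\ge C_2\log K$. Call $W\subseteq[L]$ \textit{good} if
\[
z(\sigma)_W=\Phi_W\big(g_m(\sigma),\xi(\sigma)\big)\quad\text{for all }\sigma,
\]
where $\xi(\sigma)$ has at most $\gamma m/2$ bits, the map $\Phi_W$ only copies bits and writes constants, and it copies at least $1.9m$ distinct bits of its first argument.

We claim that the conclusion of the theorem holds if, for some $t$, a set containing each position independently with probability $t$ is good with probability at least $0.98$.

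Order each batch of $S$ uniformly at random, which gives a uniform order on $[L]$. Let $W$ be its first $\mathrm{Bin}(L,t)$ positions, so that $W$ has the stated law. The marginal $q_W$ of $p_{Y\mid S}$ on $W$ is a product of predictor outputs whose contexts lie in $W$. It can therefore be computed with $K^{O(1)}$ gates.

For good $W$, let $A$ be the set of $y\in\{0,1\}^{2m}$ such that $q_W(\Phi_W(y,\xi))\ge2^{-1.5m}$ for some $\xi$. At most $2^{1.5m}$ contexts have this much probability, and each determines at least $1.9m$ bits of $y$. Hence $|A|\le2^{1.6m}$. Trying every $\xi$ decides membership in $A$ with $2^{\gamma m/2}K^{O(1)}\le2^{\gamma m}$ gates. By Assumption~\ref{ass:prg},
\[
\bP[g_m(\sigma)\in A]\le2^{-0.4m}+2^{-\gamma m}.
\]
The event $\{z(\sigma)_W:g_m(\sigma)\notin A\}$ has $q_W$-probability at most $2^{-m/2}$. It follows that
\[
\TV(p^\star,p_{Y\mid S})\ge1-4L\eta-2^{-0.4m}-2^{-\gamma m}-2^{-m/2}\ge0.95.
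\]
Since $0.98\cdot0.95>0.9$, the claim follows.

In both constructions below, each output is displayed on a set of positions. All other nonconstant bits belong to internal items of at most two bits each. Put $\beta=\gamma/400$. It is enough to check two conditions:
\begin{enumerate}
\item[(a)] $W$ misses the display of any given output with probability at most $e^{-8}$;
\item[(b)] the expected number of internal items revealed by $W$ is at most $\beta m$.
\end{enumerate}
Indeed, by Markov's inequality, more than $0.1m$ outputs are missed with probability at most $20e^{-8}<0.01$. Likewise, more than $\gamma m/4$ internal items are revealed with probability at most $0.01$.

\paragraph{Step 2: arbitrary graphs.}
We cannot control the sizes of the sets in a model, so we embed several copies of the circuit and choose one afterward. Let $r=1+\lceil34/\beta\rceil$. Form a host graph from $r$ disjoint copies of $\Gamma_m$, and attach each of their nodes to its own entrance of a permutation network \citep{benes}. Such a network has size $O(m\log m)$ and realizes any bijection from entrances to exits by disjoint paths. Join its exits in a path. Any disjoint groups of nodes can then be extended to disjoint connected sets using only the network, by routing each group to an interval of exits.

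By Lemma~\ref{lem:cap}, the host has a model $(T_a)$ in $G$ for some $m\ge w/\polylog w$. The range of $K$ in the theorem ensures $m\ge C_2\log K$. Define the mass of a node $a$ as
\[
\rho_a(t)=1-(1-t)^{|T_a|},
\]
which is the probability that $W$ meets $T_a$. By continuity, choose $t$ so that the lightest copy has total mass exactly $\beta m$.

The other copies have total mass at least $34m$, and each node has mass at most one. We can therefore choose among their nodes $2m$ disjoint groups, each of mass between $16$ and $17$. Through the network, merge one group into each output node of the lightest copy. This gives a model of $\Gamma_m$ with enlarged output sets. Let $p^\star$ be its field from Lemma~\ref{lem:field}.

The internal items are the labels of the inputs and gates of the lightest copy, so (b) holds. Each vertex lies in at most two sets $T_a$, so $W$ misses a group with probability at most $\prod_a(1-\rho_a(t))^{1/2}\le e^{-8}$. This gives (a) and proves part (i).

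\paragraph{Step 3: the square grid.}
Let $L=\ell^2$ and $m=\lfloor c'\ell\rfloor$ for a small constant $c'$. Number the nodes of $\Gamma_m$ as $1,\dots,N$ in topological order. Then $N\le4m/\gamma\le\ell/2$. Pixel $(i,j)$ holds a vertical bit $v_{ij}$ and a horizontal bit $h_{ij}$, generated in that order as follows.
\begin{itemize}
\item For an input $j$, the bit $v_{jj}$ is uniform. For a gate, $v_{jj}=1-h_{j,j-1}$. For an output, $v_{jj}=h_{j,j-1}$.
\item For $j<i\le N$, set $v_{ij}=v_{i-1,j}$. If $j$ is an output, continue this copying down to row $\ell$.
\item For a non-input $i\le N$ and $j<i$, set $h_{ij}=h_{i,j-1}v_{ij}$ if $j$ is an argument of $i$, and $h_{ij}=h_{i,j-1}$ otherwise. Here $h_{i,0}=1$.
\item All other bits are zero.
\end{itemize}
Thus column $j$ carries the value of node $j$, and row $i$ collects the arguments of node $i$. Flip each non-uniform bit with probability $\eta$ as it is generated. Every factor is positive and involves one pixel or two adjacent pixels. The result is a Gibbs field on the grid, and it is generated in raster order from the upper and left neighbors.

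Take $t=16/\ell$. Each output is displayed on at least $\ell/2$ pixels below row $N$, which gives (a). The internal items are the $N^2$ pixels of the upper left corner. Their expected number in $W$ is
\[
\frac{16N^2}{\ell}\le\frac{256c'}{\gamma^2}\,m\le\beta m
\]
for small $c'$, which gives (b). Finally, $m\ge C_2\log K$ whenever $K\le2^{c\sqrt L}$ and $c$ is small enough. This proves part (ii).\qed

\end{document}
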